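# Multiple Kernel Learning from Noisy Labels by Column Sampling and Accelerated Path Following

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex-concave problem that Yang, Mahdavi, Jin, Zhang and Zhou (2012) introduced for multiple kernel learning from noisy labels. With $n$ examples and $m$ kernels, their algorithm spends $O(Tmn^2)$ operations to reach a duality gap of $O(1/T)$, with a constant that grows as $\sqrt{mn}$. We give two randomized algorithms with the same cost up to logarithmic factors. The first reaches a gap of $O(1/(\lambda nT^2))$ for all $m,n,T$, where $\lambda$ is the regularization parameter. For $m\le\sqrt n$ and $T\ge\sqrt m$, the second reaches
$$O\Big(\frac1{\lambda nT^4}+\frac1{\lambda nm^2T^2}\Big).$$
It therefore finds an $\varepsilon$-solution in $\tilde O(m^2n^2+n^{3/2}/\sqrt{\lambda\varepsilon})$ operations. The second term does not depend on the number of kernels, and equals the cost of accelerated coordinate ascent for one kernel SVM.

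## 1. Introduction

Multiple Kernel Learning (MKL) selects a combination of kernels together with a classifier (Lanckriet et al., 2004). Yang et al. (2012) adapted it to noisy labels through a minimax formulation, which contains ordinary $\ell_1$-norm MKL as a special case. Their Theorem 2 bounds the duality gap after $T$ iterations of a mirror prox method by
$$\frac{(\|f^*\|^2+\|\alpha^*\|_2^2)\sqrt m}{\sqrt{2n}\,T},\tag{1}$$
where $f^*$ and $\alpha^*$ are best responses to the output. Each iteration multiplies every kernel matrix by a vector, so we call $mn^2$ operations a *pass*.

Later work offers two kinds of speedup. Accelerated linearization improves the order in $T$, but uses a pass per step. Coordinate methods take much cheaper steps, but the maximum over kernels in the dual problem is neither smooth nor separable, and their guarantees for such problems remain of order $1/T$.

In this work we first obtain both speedups together. We linearize each kernel at a point built from about $\sqrt n$ sampled columns per step, and show that the sampling error can be absorbed for all kernels simultaneously. We then use this algorithm as a subroutine to remove $m$ from the leading term of the running time. The key observation is that barrier-smoothed kernel weights seldom change by a constant factor along an accelerated trajectory. Between such changes, one combined kernel can stand in for all $m$. Our bounds count all arithmetic, including that spent on subproblems.

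## 2. Related Work

Our work is related to primal-dual algorithms for kernel learning. The deterministic method of Hamedani & Aybat (2021) and the block-coordinate method of Hamedani et al. (2018) have rate $O(1/T)$. Their faster rates require a strongly concave dual, which the hinge loss does not provide. Orabona & Jie (2011) gain speed by changing the regularizer. For a single kernel, accelerated dual coordinate ascent takes $\tilde O(n+\sqrt{n/(\lambda\varepsilon)})$ steps of cost $O(n)$ (Shalev-Shwartz & Zhang, 2014). With a nonseparable nonsmooth term, the coordinate methods of Alacaoglu et al. (2017) and Chorobura & Necoara (2024) have complexity of order $1/\varepsilon$.

It is also related to minimizing a maximum of smooth functions. A rate of $O(1/T^2)$ in full gradient evaluations goes back to Nesterov (2004, Section 2.3). Zhang & Lan (2022) and Lezane et al. (2026) study the cost of the resulting subproblems. Carmon et al. (2024) reduce the number of full evaluations to $\tilde O(\varepsilon^{-1/3})$, at the price of additional terms. For few functions, one can run a cutting plane method on the multipliers (Xu, 2022). Section 4 compares these approaches with ours.

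We borrow several techniques:

- The outer loops are accelerated proximal point methods (Güler, 1992; Lin et al., 2015).
- The inner loop combines primal-dual extrapolation (Chambolle & Pock, 2011), variance reduction for saddle points (Balamurugan & Bach, 2016), and sampling from the difference to a snapshot (Carmon et al., 2019).
- Subproblems are solved by iterative refinement (Adil et al., 2019) with the linear programming algorithm of van den Brand et al. (2021).
- The barrier parameter follows the usual short-step rule (Renegar, 1988). Reusing a stable Hessian within an accelerated method appears in Carmon et al. (2020).

To our knowledge, Lemmas 3, 6 and 7 and the resulting rates are new, apart from the standard estimates identified in their proofs.

## 3. Faster Multiple Kernel Learning from Noisy Labels

We begin with the problem and its dual, and then present the two algorithms. Most proofs are in the supplementary material at the end of the paper.

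### 3.1. The Minimax Problem and Its Dual

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be examples with $y_i\in\{-1,1\}$. Let $\kappa_1,\dots,\kappa_m$ be kernels with Gram matrices $K_j$. The problem of Yang et al. (2012, Eq. (11)) is
$$\min_{f_j\in\mathcal H_{\kappa_j}}\ \max_{\alpha\in\mathcal Q}\ F(f,\alpha)=\frac\lambda2\Big(\sum_j\|f_j\|\Big)^2+\frac1n\sum_i\alpha_i\Big(1-y_i\sum_jf_j(\mathbf x_i)\Big).$$
Here $\mathcal Q=\{\alpha\in[0,1+\tau]^n:\|\alpha\|_1\le\rho\}$, and $\tau\ge0$ and $\rho$ come from the noise model. We measure accuracy by
$$\operatorname{gap}(\hat f,\hat\alpha)=\max_{\alpha\in\mathcal Q}F(\hat f,\alpha)-\min_fF(f,\hat\alpha).$$

**Assumption 1.** *For every $j$, $\operatorname{tr}K_j\le n$.*

This holds under the usual normalization $\kappa_j(\mathbf x,\mathbf x)\le1$.

We count operations on real numbers, and reading a kernel entry counts as one. *Polynomial* means polynomial in $m,n,T,1+\tau,\lambda,1/\lambda$ and $1/\delta$, where $\delta$ is the failure probability. The notation $\tilde O$ hides polylogarithmic factors in these quantities. An error is *negligible* if it can be made smaller than any prescribed inverse polynomial without changing the $\tilde O$ cost.

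Write $\langle\alpha,\beta\rangle=\alpha^\top\beta/n$ and $|\alpha|^2=\langle\alpha,\alpha\rangle$. The set $\mathcal Q$ contains $0$ and has diameter at most $D=1+\tau$ in this norm. Let $G_j=\operatorname{diag}(\mathbf y)K_j\operatorname{diag}(\mathbf y)$ and $\langle\alpha,\beta\rangle_j=\alpha^\top G_j\beta/n^2$. By Assumption 1, the associated seminorm satisfies
$$\|\alpha\|_j\le\frac1n\sum_i|\alpha_i|\sqrt{(G_j)_{ii}}\le|\alpha|.\tag{2}$$
Define
$$q_j(\alpha)=\frac{\|\alpha\|_j^2}{2\lambda}-\langle\mathbf 1,\alpha\rangle,\qquad \ell_j(\alpha;a)=q_j(\alpha)-\frac{\|\alpha-a\|_j^2}{2\lambda}.$$
Thus $\ell_j(\cdot\,;a)$ is the tangent of $q_j$ at $a$. We write $q$ and $\ell$ for the vectors of these functions, and $\Delta$ for the simplex in $\mathbb R^m$.

**Lemma 1.** *We have $\min_fF(f,\alpha)=-\max_jq_j(\alpha)$. For $u\in\Delta$ and $a_1,\dots,a_m\in\mathbb R^n$, the classifier*
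$$f_j=\frac{u_j}{\lambda n}\sum_ia_{j,i}\,y_i\,\kappa_j(\mathbf x_i,\cdot)\tag{3}$$
*satisfies $-F(f,\beta)\ge\sum_ju_j\ell_j(\beta;a_j)$ for all $\beta$.*

*Proof.* Subject to $\sum_j\|f_j\|=t$, the minimum of $F$ is $\lambda t^2/2+\langle\mathbf 1,\alpha\rangle-t\max_j\|\alpha\|_j$. Minimizing over $t$ gives the first claim. For (3),
$$-F(f,\beta)=\frac1\lambda\sum_ju_j\langle a_j,\beta\rangle_j-\frac1{2\lambda}\Big(\sum_ju_j\|a_j\|_j\Big)^2-\langle\mathbf 1,\beta\rangle,$$
and Jensen's inequality gives the second claim. ∎

### 3.2. An Algorithm Based on Column Sampling

For later use, we treat a slightly more general problem. We allow any positive semidefinite $G_j$ with trace at most $n$, and any affine part in $q_j$ with polynomially bounded coefficients. We minimize over $\mathcal Q$ the function
$$\Psi(\alpha)=H(q(\alpha)),\qquad H(v)=\max_{u\in U}\{u^\top v-\varphi(u)\},\tag{4}$$
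in one of two cases:

- (a) $U=\Delta$ and $\varphi=0$, as in the dual of MKL.
- (b) $U=\{u\in\Delta:\bar u/2\le u\le2\bar u\}$ and $\varphi(u)=-\nu\sum_j\ln u_j$. Here $\bar u\in\Delta$, and $\nu$, $1/\nu$ and all $1/\bar u_j$ are positive and polynomially bounded.

In both cases $H$ is convex and coordinatewise nondecreasing, and $H(v+c\mathbf 1)=H(v)+c$.

To *sample a vector $d$ for kernel $j$*, let $Z=\sum_i|d_i|\sqrt{(G_j)_{ii}}$. Draw $i$ with probability $|d_i|\sqrt{(G_j)_{ii}}/Z$ and return $Z\operatorname{sign}(d_i)e_i/\sqrt{(G_j)_{ii}}$. If $Z=0$, return $0$. The sample has mean $d$ modulo the null space of $G_j$, and by (2) its seminorm is at most $|d|$.

Given an inverse polynomial tolerance $\zeta$, set
$$S=\lceil\sqrt n\rceil,\qquad\mu=\frac{16}{\lambda S^2},\qquad\eta=\frac{S\mu}4,\qquad b=\lceil72^2LS\rceil.$$
The number $L$ and the number $J$ of epochs are both $\tilde O(1)$, and are fixed in the proofs.

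---

**Algorithm 1** Accelerated Column Sampling

1. **Input:** $\alpha^0\in\mathcal Q$, $T$, $\zeta$. Set $v^0=\alpha^0$.
2. For $k=1,\dots,T$:
   - Set $\theta=2/(k+1)$ and $z=(1-\theta)\alpha^{k-1}+\theta v^{k-1}$.
   - Run $J$ epochs with center $z$. The first starts at $z$, and each later one at the preceding output. Let $(\alpha^k,g^k)$ be the last output.
   - Set $v^k=\arg\min_{v\in\mathcal Q}\{g^k(v)+\frac\mu k|v-v^{k-1}|^2\}$.
3. **Output:** $\alpha^T$ and the affine function $g=\sum_k\frac{2k}{T(T+1)}g^k$.

**Epoch** with start $\alpha_0$ and center $z$

1. Set $p_{j,0}=\hat d_{j,0}=0$ for all $j$.
2. For $t=1,\dots,S$:
   - Set $w_{j,t}=(Sp_{j,t-1}+\hat d_{j,t-1})/(S+1)$ and $\ell_{t,j}=\ell_j(\cdot\,;\alpha_0+w_{j,t})$.
   - Find $u_t\in U$ such that, with $g_t=u_t^\top\ell_t-\varphi(u_t)$,
$$\alpha_t=\arg\min_{\alpha\in\mathcal Q}\Big\{g_t(\alpha)+\frac\mu2|\alpha-z|^2+\frac\eta2|\alpha-\alpha_{t-1}|^2\Big\}\quad\text{satisfies}\quad H(\ell_t(\alpha_t))\le g_t(\alpha_t)+\zeta.\tag{5}$$
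   - Set $d_t=\alpha_t-\alpha_0$. Let $\hat d_{j,t}$ be the average of $b$ independent samples of $d_t$ for kernel $j$.
   - Set $p_{j,t}=(Sp_{j,t-1}+\hat d_{j,t})/(S+1)$.
3. With $\alpha^{[k]}=\alpha_0+\frac1{8S}\sum_{t\le k}d_t$, output $\alpha^+=\alpha^{[S]}$ and $\bar g=\frac1S\sum_tg_t$.

---

Every $g_t$ is an affine minorant of $\Psi$, and every $\alpha^{[k]}$ lies in $\mathcal Q$. Step (5) involves only an $m\times n$ matrix, and the next lemma bounds its cost.

**Lemma 2.** *Step (5) can be carried out in $\tilde O(mn+\min\{m,n\}^{5/2})$ operations with negligible failure probability.*

The following lemma is the main estimate. It holds for each kernel separately, whatever weights $u_t$ the algorithm chooses.

**Lemma 3.** *With probability at least $1-\delta/2$, every epoch has a number $r\ge\max_t|d_t|$ with $\mu r^2\le2\mu\max_t|d_t|^2+\zeta$ such that, for all $j\in[m]$ and $k\le S$,*
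$$8S\,q_j(\alpha^{[k]})\le(8S-k)q_j(\alpha_0)+\sum_{t\le k}\Big(\ell_{t,j}(\alpha_t)+\frac\eta2|\alpha_t-\alpha_{t-1}|^2\Big)+\frac{S\mu r^2}{1152}.$$

Let $\Psi_z=\Psi+\frac\mu2|\cdot-z|^2$ and $e(\alpha)=\Psi_z(\alpha)-\min_{\mathcal Q}\Psi_z$.

**Lemma 4.** *If (5) and the conclusion of Lemma 3 hold, then $e(\alpha^+)\le\frac{15}{16}e(\alpha_0)+\frac\zeta4$. Moreover, for all $\beta\in\mathcal Q$,*
$$\Psi_z(\alpha^+)\le\bar g(\beta)+\frac\mu2|\beta-z|^2+78e(\alpha_0)+11\zeta.$$

**Proposition 1.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\Psi(\alpha^T)\le g(\beta)+\frac{32|\beta-\alpha^0|^2}{\lambda nT^2}+401T\zeta\qquad\text{for all }\beta\in\mathcal Q.$$
*The cost is $\tilde O(Tmn^2)$. If all $G_j$ are equal and $m\le\sqrt n$, the cost is $\tilde O(Tn^2)$.*

For MKL, we attach to each $g_t$ the classifier (3) with $u=u_t$ and $a_j=\alpha_0+w_{j,t}$. Let $\hat f_T$ be the average of these classifiers with the weights that define $g$.

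**Theorem 1.** *Under Assumption 1, run Algorithm 1 with $\alpha^0=0$ and $\zeta=1/(401\lambda n^2T^3)$. It uses $\tilde O(Tmn^2)$ operations, and with probability at least $1-\delta$,*
$$\operatorname{gap}(\hat f_T,\alpha^T)\le\frac{32\|\alpha^*\|_2^2+1}{\lambda n^2T^2}\le\frac{33(1+\tau)^2}{\lambda nT^2},$$
*where $\alpha^*\in\arg\max_{\alpha\in\mathcal Q}F(\hat f_T,\alpha)$.*

*Proof.* Lemma 1 and convexity of $F$ in $f$ give $g\le-F(\hat f_T,\cdot)$. Apply Proposition 1 with $\beta=\alpha^*$. ∎

**Remark:** Like the method of Yang et al., Algorithm 1 can evaluate kernel entries on demand. It stores $O(mn)$ numbers in addition to the workspace of Lemma 2.

### 3.3. Removing the Number of Kernels from the Leading Term

We now return to the functions $q_j$ of Section 3.1. Let $m\le\sqrt n$, let $T\ge\sqrt m$ be an integer, and set
$$T_0=T\min\{T,m\},\qquad R=\lceil T_0/m\rceil,\qquad\sigma=\frac1{\lambda nT_0^2},\qquad\gamma=\frac{\sigma R^2}{16}.$$
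Since $T_0\ge m$, these parameters satisfy
$$R\le T,\qquad mR\le2T^2,\qquad\frac1{16\lambda nm^2}\le\gamma\le\frac1{16\lambda n}.\tag{6}$$
For $\nu>0$, define
$$P_\nu(\alpha)=\max_{u\in\Delta}\Big\{u^\top q(\alpha)+\nu\sum_j\ln u_j\Big\}+\frac\sigma2|\alpha|^2$$
on $\mathcal Q$, and $P_\nu=+\infty$ elsewhere. Let $\alpha(z,\nu)$ minimize $P_\nu+\frac\gamma2|\cdot-z|^2$, and let $u(z,\nu)$ be the maximizing weights at that point. Put $s(z,\nu)=\gamma(z-\alpha(z,\nu))$. Throughout, $|z|$, $\nu$ and $1/\nu$ are polynomially bounded.

If the weights are known up to a constant factor, this proximal problem can be solved in $\tilde O(1)$ passes. We call such an attempt a *move*.

**Lemma 5.** *Given $(z,\nu)$ and $\bar u\in\Delta$ with polynomially bounded $1/\bar u_j$, a move takes $\tilde O(mn^2)$ operations. Except with negligible probability, it either rejects or returns feasible approximations of $\alpha(z,\nu)$ and $u(z,\nu)$ with negligible error, and it does not reject if $0.65\le u_j(z,\nu)/\bar u_j\le1.55$ for all $j$.*

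Each move uses as $\bar u$ the weights from the last accepted move. To *traverse* a segment $[z,z']$ with $\nu$ fixed, we attempt a move from $z$ to $z'$. If it rejects, we traverse the two halves recursively, in order. The cost is governed by the energy
$$W(z,z')=\langle s(z',\nu)-s(z,\nu),\ \alpha(z',\nu)-\alpha(z,\nu)\rangle.$$

**Lemma 6.** *A path of $R$ segments with total energy $W$ is traversed in $O(R+\sqrt{RW/\nu})$ moves. With $z$ fixed, $\nu$ can be halved by $\lceil4\sqrt m\rceil$ moves of equal ratio, none of which rejects.*

---

**Algorithm 2** Accelerated Path Following

1. **Input:** $T$, $\nu_{\min}$. Set $\nu=D+3D^2/\lambda$ and $\alpha_0=0$. Move to $(\alpha_0,\nu)$ from uniform weights.
2. **Phase.** Set $z_1=\alpha_0$. For $k=1,\dots,R$:
   - Let $\alpha_k=\alpha(z_k,\nu)$.
   - Set $z_{k+1}=\alpha_k+\frac{k-1}{k+2}(\alpha_k-\alpha_{k-1})$ if $k<R$, and $z_{R+1}=\alpha_R$.
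   - Traverse $[z_k,z_{k+1}]$.
3. If $\nu>\nu_{\min}$, set $\alpha_0=z_{R+1}$, halve $\nu$ as in Lemma 6, and return to step 2.
4. **Output:** $\hat\alpha=\alpha_R$, and $\hat f$ given by (3) with $u=u(z_R,\nu)$ and all $a_j=\alpha_R$.

---

The implementation uses the approximations returned by the moves. The next lemma shows that a phase makes progress while generating little energy.

**Lemma 7.** *Suppose $P_\nu(\alpha_0)-\min P_\nu\le\mathcal E$, where $1/\mathcal E$ is polynomially bounded. Then*
$$P_\nu(z_{R+1})-\min P_\nu\le\frac{\mathcal E}3,\qquad\sum_{k=1}^RW(z_k,z_{k+1})\le5\mathcal E,\qquad|s(z_R,\nu)|^2\le3\gamma\mathcal E.$$

We can now state our main result.

**Theorem 2.** *Let Assumption 1 hold, with $m\le\sqrt n$ and $T\ge\sqrt m$. For a suitable inverse polynomial $\nu_{\min}$, with probability at least $1-\delta$, Algorithm 2 uses $\tilde O(Tmn^2)$ operations and returns a pair with*
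$$\operatorname{gap}(\hat f,\hat\alpha)\le\frac{(1+\tau)^2}{\lambda n\,T^2\min\{T,m\}^2}.$$
*In particular, a gap of $\varepsilon$ is reached in*
$$\tilde O\Big(m^2n^2+\frac{(1+\tau)\,n^{3/2}}{\sqrt{\lambda\varepsilon}}\Big)\quad\text{operations.}$$

**Remark:** A kernel SVM is the case in which all kernels coincide and the budget $\rho$ is inactive. A polynomial reduction of the second term would therefore also improve on accelerated coordinate ascent for one kernel. We do not claim an unconditional lower bound.

## 4. Comparison of Running Times

Table 1 lists the number of passes needed for accuracy $\varepsilon$. We take $\tau=O(1)$, omit logarithms, and write $T_*=1/\sqrt{\lambda n\varepsilon}$. The first row is (1) with $\|\alpha^*\|_2^2$ of order $n$. The next five rows are our own specializations of general methods to this problem.

*Table 1. Number of passes to reach accuracy $\varepsilon$.*

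| Method | Passes |
|---|---|
| Yang et al. (2012) | $\sqrt{mn}/\varepsilon$ |
| Smoothing with accelerated coordinate ascent | $1+T_*/\sqrt\varepsilon$ |
| Accelerated linearization | $\sqrt n\,T_*$, plus subproblems |
| Carmon et al. (2024) | $(nT_*^2)^{1/3}$, plus further terms |
| Standard interior point method | $\sqrt{m+n}$, plus linear algebra |
| Cutting planes with an accelerated SVM solver | $m+T_*$ |
| **Theorem 1** | $1+T_*$ |
| **Theorem 2** ($m\le\sqrt n$) | $\sqrt m+\sqrt{T_*}+T_*/m$ |

For example, take $\lambda=\varepsilon=n^{-1/2}$ and $m=n^{1/4}$. Every earlier bound in the table is at least $n^{1/4}$ passes, while Theorem 1 needs $\tilde O(1)$. Next take $\lambda=n^{-1/2}$, $\varepsilon=1/n$ and $m=n^{1/8}$. The best earlier bound in the table is again $n^{1/4}$, while Theorem 2 needs $\tilde O(n^{1/8})$.

In both examples the total cost is $\tilde O(n^{9/4})$, which is below the best known cost of inverting one kernel matrix. For sufficiently small $\varepsilon$, methods with logarithmic dependence on $1/\varepsilon$ remain preferable.

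## 5. Conclusions

We have improved the convergence rate for MKL from noisy labels in its dependence on $T$, $n$ and $m$, at the same arithmetic cost up to logarithmic factors. For $m\le\sqrt n$, the part of the cost that grows polynomially in $1/\varepsilon$ is that of a single SVM. The results are theoretical: the constants are large, the linear programming routine is not a practical one, and we report no experiments. Finding a simple solver for step (5), and reducing the additive term $m^2n^2$ in Theorem 2, are natural next steps.

## Supplementary Material

### A. Proof of Lemma 2

We use Theorem 1.1 of van den Brand et al. (2021) in the following form. Consider a feasible linear program with $N$ variables in $[0,1]$, $p$ equality constraints, and data bounded by $M\ge1$. In time $\tilde O((Np+p^{5/2})\log(M/\epsilon))$, with high probability, one can find a point of $[0,1]^N$ that violates each equality by at most $\epsilon$ and has cost at most the optimum plus $\epsilon$.

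**Separable functions with few hinges.** Consider, on a box in $\mathbb R^N$,
$$\Phi(x)=\sum_{i\le N}h_i(x_i)+\sum_{k\le p}[c_k^\top x-c'_k]_+,\qquad\gamma_i\le h_i''\le16\gamma_i,$$
where the $h_i$ are explicit, $\gamma_i\ge0$, and all data are polynomially bounded. We claim that $\Phi$ can be minimized with negligible error in $\tilde O(Np+p^{5/2})$ operations.

Let $\pi$ be the piecewise linear interpolant of $t^2$ at $0$ and at the points $\pm2^ir_0$, $i\ge0$. It is convex, and $t^2\le\pi(t)\le2t^2+r_0^2$. At the current point $x$, let $M_0(d)$ be $\Phi(x+d)$ with each $h_i$ replaced by its tangent at $x_i$. Then
$$M_1(d):=M_0(d)+8\sum_i\gamma_i\pi(d_i)\ge\Phi(x+d).$$
If $x+d^*$ minimizes $\Phi$, then $M_0(d^*)\le\min\Phi-\frac12\sum_i\gamma_i(d_i^*)^2$. By convexity of $M_0$,
$$M_1(d^*/32)\le\tfrac{31}{32}\Phi(x)+\tfrac1{32}\min\Phi+8r_0^2\sum_i\gamma_i.$$
With $r_0$ inverse polynomial, $\tilde O(1)$ successive approximate minimizations of $M_1$ therefore suffice.

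Each minimization is a linear program. Write $d_i$ as the left endpoint of its interval plus a sum, over its $\tilde O(1)$ linear pieces, of the piece's length times a variable in $[0,1]$. Charge each piece its slope per unit length. Write each hinge argument as $M(t^+-t^-)$ with $t^\pm\in[0,1]$ and cost $Mt^+$, where $M$ bounds the argument. This gives $p$ equalities.

Since the slopes increase, the program has optimal value $\min M_1$ up to a known constant, and an $\epsilon$-solution minimizes $M_1$ within $(p+1)\epsilon$. Repeating the solver and keeping the best value of $M_1$ makes failure negligible. This proves the claim.

**Reduction of (5).** Consider the saddle problem
$$\min_{\alpha\in\mathcal Q}\max_{u\in U}\ u^\top\ell_t(\alpha)-\varphi(u)+\frac\mu2|\alpha-z|^2+\frac\eta2|\alpha-\alpha_{t-1}|^2.$$
In case (a), replace $\varphi$ here by $\frac\zeta2\|u\|_2^2$. The exact saddle point then satisfies (5) with $\zeta/2$ in place of $\zeta$. All data are polynomially bounded because $\|w_{j,t}\|_j\le D$.

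Both players have inverse polynomial curvature, so their best responses are Lipschitz with polynomial constants. It therefore suffices to approximate either component of the saddle point with negligible error. A best response over $U$ can then be approximated by bisection on one multiplier. Given $u_t$, the point $\alpha_t$ is a projection onto $\mathcal Q$ and is found exactly by sorting.

Each feasible set has the form $\{l\le x\le r,\ \rho^-\le\mathbf 1^\top x\le\rho^+\}$. Let $y$ be the variable of smaller dimension $p=\min\{m,n\}$, and let $x$ be the other. After a change of sign if necessary, the problem reads
$$\min_{x\in X}\max_{y\in Y}\ h(x)+y^\top Ax-\psi(y).$$
Both $h$ and $\psi$ are separable, and the second derivative of each term varies by a factor of at most $16$ on its interval. The same is true of the conjugate $\psi_i^*$ on the image of that interval under $\psi_i'$.

By the minimax theorem, with $\xi$ ranging over the product of these images,
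$$\max_{y\in Y}\{y^\top Ax-\psi(y)\}=\min_\xi\Big\{\psi^*(\xi)+\max_{y\in Y}y^\top(Ax-\xi)\Big\}.$$
Linear programming duality gives
$$\max_{y\in Y}y^\top w=\min_\omega\Big\{\max(\rho^-\omega,\rho^+\omega)+\sum_i\max\big(l_i(w_i-\omega),\,r_i(w_i-\omega)\big)\Big\}.$$
The minimum is attained at a breakpoint, so we may take $|\omega|\le\|w\|_\infty$. Each of these $p+1$ maxima is a linear function plus a hinge.

Finally, a point in the box of $X$ that violates the budget by $t$ can be moved into $X$ at $\ell_1$ distance $t$, by moving toward the lower or upper corner. The budget can thus be replaced by two hinge penalties, weighted by an $\ell_1$ Lipschitz constant of the objective in $x$. The claim now applies in the variables $(x,\xi,\omega)$ with $p+3$ hinges. Strong convexity turns negligible error in value into negligible error in $x$. ∎

### B. Proof of Lemma 3

Fix an epoch and a kernel $j$, and drop the index $j$ from the vectors.

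**Concentration.** Fix $r>0$, and put $\chi=8Lr^2/b$ and $\xi_t=(\hat d_t-d_t)\mathbf 1\{|d_t|\le r\}$. Both $d_t$ and $w_t$ are determined before the samples at step $t$ are drawn. Modulo the null space of $G_j$, the vector $\xi_t$ is thus a sum of $b$ martingale differences of norm at most $2r/b$.

Pinelis (1994, Theorem 3.5) shows that a Hilbert space martingale with $M_0=0$ and increments bounded by $c_i$ satisfies
$$\Pr\Big(\max_k\|M_k\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$
Hence, except with probability $(2S+2)e^{-L}$, for all $k\le S$,
$$\|\xi_k\|_j^2\le\chi,\qquad\Big\|\sum_{t\le k}\xi_t\Big\|_j^2\le S\chi.\tag{7}$$
By Hoeffding's lemma,
$$\exp\Big(c\sum_{t\le k}\langle w_t,\xi_t\rangle_j-\frac{c^2r^2}{2b}\sum_{t\le k}\|w_t\|_j^2\Big)$$
is a supermartingale. Take $c=b/(4r^2)$. By Ville's maximal inequality, except with probability $e^{-L}$, for all $k\le S$,
$$\sum_{t\le k}\langle w_t,\xi_t\rangle_j\le\frac18\sum_{t\le k}\|w_t\|_j^2+\frac\chi2.\tag{8}$$

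Take a union bound over all epochs, all kernels, and the values $r^2=2^i\zeta/\mu$, $i\ge0$, up to the first that is at least $D^2$. Some $L=\tilde O(1)$ makes the total failure probability at most $\delta/2$. In each epoch, choose the smallest such $r$ with $r\ge\max_t|d_t|$. It satisfies the stated bound, and $\hat d_t=d_t+\xi_t$ for all $t$.

**A deterministic inequality.** Since $\hat d_t=(S+1)p_t-Sp_{t-1}$,
$$2\langle w_t,\hat d_t\rangle_j-\|w_t\|_j^2=(S+1)\big(\|p_t\|_j^2-\|w_t-p_t\|_j^2\big)-S\big(\|p_{t-1}\|_j^2-\|w_t-p_{t-1}\|_j^2\big).$$
Let
$$V=\sum_{t\le k}\|p_t\|_j^2+S\|p_k\|_j^2,\qquad E=\sum_{t\le k}\|w_t-p_t\|_j^2.$$
The sum of the identity over $t\le k$ is at least $V-(S+1)E$. Using (8) and $\sum_{t\le k}\|w_t\|_j^2\le2V+2E$, we obtain
$$\sum_{t\le k}\Big(\langle w_t,d_t\rangle_j-\tfrac12\|w_t\|_j^2\Big)\ge\frac V4-(S+1)E-\frac\chi2.\tag{9}$$

We have $p_t-w_t=(\hat d_t-\hat d_{t-1})/(S+1)$. By (2) and (7),
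$$(S+1)E\le\frac2S\sum_{t\le k}|\alpha_t-\alpha_{t-1}|^2+8\chi.$$
Also $\sum_{t\le k}\hat d_t=\sum_{t\le k}p_t+Sp_k$, whose squared seminorm is at most $2SV$ by Cauchy–Schwarz. With $Y=\sum_{t\le k}d_t$, (7) then gives
$$\frac V4\ge\frac{\|Y\|_j^2}{16S}-\frac\chi8.$$
Therefore the left side of (9) is at least
$$\frac{\|Y\|_j^2}{16S}-\frac2S\sum_{t\le k}|\alpha_t-\alpha_{t-1}|^2-9\chi.$$

To finish, use the exact expansions
$$\ell_{t,j}(\alpha_t)=q_j(\alpha_0)+\nabla q_j(\alpha_0)^\top d_t+\frac1\lambda\Big(\langle w_t,d_t\rangle_j-\tfrac12\|w_t\|_j^2\Big),$$
$$8S\,q_j(\alpha^{[k]})=8S\,q_j(\alpha_0)+\nabla q_j(\alpha_0)^\top Y+\frac{\|Y\|_j^2}{16S\lambda},$$
together with $2/(\lambda S)=\eta/2$ and $9\chi/\lambda\le S\mu r^2/1152$. ∎

### C. Proof of Lemma 4

Let $h_t=g_t+\frac\mu2|\cdot-z|^2$, so that $h_t\le\Psi_z$. Optimality of $\alpha_t$ gives, for $\beta\in\mathcal Q$,
$$h_t(\alpha_t)+\frac\eta2|\alpha_t-\alpha_{t-1}|^2\le h_t(\beta)+\frac\eta2|\beta-\alpha_{t-1}|^2-\frac{\eta+\mu}2|\beta-\alpha_t|^2.$$
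By the three properties of $H$, Lemma 3 remains true with $\Psi$ in place of $q_j$ and $H(\ell_t(\alpha_t))$ in place of $\ell_{t,j}(\alpha_t)$. Add Jensen's inequality for $\frac\mu2|\cdot-z|^2$, apply (5) and the last display, and divide by $S$. With $N=\zeta+\mu r^2/1152$, this yields
$$\begin{aligned}&8\big(e(\alpha^{[k]})-e(\alpha_0)\big)+\frac\mu8|\beta-\alpha_k|^2+\frac\mu{2S}\sum_{t\le k}|\beta-\alpha_t|^2\\&\qquad\le\frac1S\sum_{t\le k}\big(h_t(\beta)-\Psi_z(\alpha_0)\big)+\frac\mu8|\beta-\alpha_0|^2+N.\end{aligned}\tag{10}$$

Write $e_0=e(\alpha_0)$, and first let $\beta$ minimize $\Psi_z$ over $\mathcal Q$. Then $\mu|\beta-\alpha_0|^2\le2e_0$ and $h_t(\beta)-\Psi_z(\alpha_0)\le-e_0$. So (10) gives $\mu|\beta-\alpha_k|^2\le66e_0+8N$, and hence $\mu|d_k|^2\le136e_0+16N$ for every $k$. The bound on $r$ now reads $\mu r^2\le272e_0+33\zeta+\mu r^2/36$. Thus
$$\mu r^2\le280e_0+34\zeta,\qquad N\le e_0/4+2\zeta.$$
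Taking $k=S$ in (10) gives $8(e(\alpha^+)-e_0)\le-e_0/2+2\zeta$, which is the first claim.

Now let $\beta\in\mathcal Q$ be arbitrary and $k=S$. Since $|\beta-\alpha_0|^2\le2|\beta-\alpha_t|^2+2r^2$ for every $t$, (10) gives
$$\Psi_z(\alpha^+)-\frac1S\sum_th_t(\beta)\le7\big(e_0-e(\alpha^+)\big)+\frac{\mu r^2}4+N\le78e_0+11\zeta.\qquad∎$$

### D. Proof of Proposition 1

By Lemmas 2 and 3, with probability at least $1-\delta$, Lemma 4 applies to all epochs. The initial error $e(z)$ is polynomially bounded, so some $J=\tilde O(1)$ ensures that the last epoch starts with error at most $5\zeta$. Hence
$$\Psi(\alpha^k)\le g^k(y)+\frac\mu2|y-z|^2+401\zeta\qquad\text{for all }y\in\mathcal Q.$$
Take $y=(1-\theta)\alpha^{k-1}+\theta v^k$, so that $y-z=\theta(v^k-v^{k-1})$. Using $g^k\le\Psi$, $\theta/2\le1/k$ and the optimality of $v^k$, we get
$$\Psi(\alpha^k)\le(1-\theta)\Psi(\alpha^{k-1})+\theta\Big(g^k(\beta)+\frac\mu k\big(|\beta-v^{k-1}|^2-|\beta-v^k|^2\big)\Big)+401\zeta.$$
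Multiply by $k(k+1)$, sum over $k$, and divide by $T(T+1)$. The stated inequality follows from $\mu\le16/(\lambda n)$ and $(T+2)/3\le T$.

For the cost, an epoch computes all products $G_j\alpha_0$ once. Each step then updates $G_jp_{j,t}$ and $G_jw_{j,t+1}$ from $b$ columns of $G_j$, and calls Lemma 2. Since $\min\{m,n\}^{5/2}\le mn^{3/2}$, an epoch costs
$$O(mn^2)+S\cdot\tilde O\big(mbn+mn+\min\{m,n\}^{5/2}\big)=\tilde O(mn^2).$$
If all $G_j$ are equal, the kernels can share their samples, because the proof of Lemma 3 uses no independence between kernels. An epoch then costs $\tilde O(n^2+S(bn+mn+m^{5/2}))$, which is $\tilde O(n^2)$ for $m\le\sqrt n$. ∎

### E. Proof of Lemma 5

Let $H$ be as in case (b) of (4), and put $c(\alpha)=\frac\sigma2|\alpha|^2+\frac\gamma2|\alpha-z|^2$. We minimize $P=H(q)+c$ over $\mathcal Q$. For $a\in\mathcal Q$, define
$$P^a(\alpha)=H(\ell(\alpha;a))+c(\alpha),\qquad B(d)=\frac1{2\lambda}\sum_j\bar u_j\|d\|_j^2.$$
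Since $\bar u/2\le u\le2\bar u$ on $U$,
$$P^a(\alpha)+\tfrac12B(\alpha-a)\le P(\alpha)\le P^a(\alpha)+2B(\alpha-a).\tag{11}$$

Because $H(v+t\mathbf 1)=H(v)+t$, the right side of (11) has the form (4), and all its components share the matrix
$$2\sum_j\bar u_jG_j+\lambda n(\sigma+\gamma)I.$$
This matrix has trace at most $4n$, by (6) and $\sigma\le1/(\lambda n)$. Divide both the matrix and $\lambda$ by $4$, and run Algorithm 1 from $a$ for $46m$ iterations. Including the formation of the problem, this costs $\tilde O(mn^2)$.

By (6), $128/(\lambda n(46m)^2)\le\gamma$. Proposition 1 therefore shows that, up to negligible error, the output $a^+$ satisfies
$$P(a^+)\le P^a(\beta)+2B(\beta-a)+\gamma|\beta-a|^2\qquad\text{for all }\beta\in\mathcal Q.$$
Let $a^*$ minimize $P$, and take $\beta=a+(a^*-a)/4$. Since $P^a$ is $\gamma$-strongly convex, the right side is at most
$$\tfrac34P(a)+\tfrac14\Big(P^a(a^*)+\tfrac12B(a^*-a)\Big)+\Big(\tfrac1{16}-\tfrac3{32}\Big)\gamma|a^*-a|^2\le\tfrac34P(a)+\tfrac14P(a^*).$$
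After $\tilde O(1)$ repetitions, strong convexity and concavity give $a^*$ and its maximizing weights with negligible error.

Accept if all computed ratios $u_j/\bar u_j$ lie in $[0.6,1.6]$. In that event the box constraints of $U$ are inactive at the exact restricted saddle point, so it is also the unrestricted one. Conversely, if the unrestricted ratios lie in $[0.65,1.55]$, the two saddle points coincide and the move is accepted. ∎

### F. Proof of Lemma 6

Let $(\alpha,u,s)$ correspond to $(z,\nu)$. Optimality in $u$ gives
$$q_j(\alpha)+\frac\nu{u_j}=u^\top q(\alpha)+m\nu\qquad\text{for all }j.\tag{12}$$
The values $q_j(\alpha)$ differ by at most $D^2/(2\lambda)$, so every $1/u_j$ is polynomially bounded, as Lemma 5 requires. Optimality in $\alpha$ says that $s$ is a subgradient at $\alpha$, with respect to $\langle\cdot,\cdot\rangle$, of $u^\top q+\frac\sigma2|\cdot|^2$ restricted to $\mathcal Q$. It is therefore also a subgradient of $P_\nu$.

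Let $(\alpha',u',s')$ correspond to $(z',\nu')$, and put $r_j=u'_j/u_j$. Adding the two subgradient inequalities and using (12),
$$\langle s'-s,\alpha'-\alpha\rangle\ge(u'-u)^\top\big(q(\alpha')-q(\alpha)\big)=\sum_j\Big(\nu r_j+\frac{\nu'}{r_j}-\nu-\nu'\Big).\tag{13}$$

**Moving the center.** Let $\nu'=\nu$. Every term on the right of (13) is then nonnegative. A rejection implies $r_j\notin[2/3,3/2]$ for some $j$, and hence $W(z,z')\ge\nu/6$.

Let $d_1$ and $d_2$ be the changes in $\alpha(\cdot,\nu)$ over the two halves of $[z,z']$. The energies of the halves sum to
$$\gamma\Big(\tfrac12\langle z'-z,d_1+d_2\rangle-|d_1|^2-|d_2|^2\Big)\le\frac\gamma2\Big(\langle z'-z,d_1+d_2\rangle-|d_1+d_2|^2\Big)=\frac{W(z,z')}2.$$
At recursion depth $i$ there are thus at most $2^iR$ segments, with total energy at most $2^{-i}W$. The number of rejections is at most
$$\sum_{i\ge0}\min\Big\{2^iR,\ \frac{6W}{2^i\nu}\Big\}=O\big(\sqrt{RW/\nu}\big).$$
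Each rejection creates two further moves, which proves the first claim.

**Reducing $\nu$.** This is the standard short-step argument. Let $z'=z$ and $t=\sqrt{\nu'/\nu}$. The prescribed ratio gives $0\le1-t\le1/(10\sqrt m)$. The left side of (13) equals $-\gamma|\alpha'-\alpha|^2\le0$, so
$$\sum_j\Big(\frac{r_j}t+\frac t{r_j}-2\Big)\le\frac{m(1-t)^2}t\le\frac1{90}.$$
Hence $r_j/t\in[9/10,10/9]$ and $r_j\in[0.81,1.12]$ for all $j$, and the move is accepted. ∎

### G. Proof of Lemma 7

We first assume that the centers are computed exactly. Write $P=P_\nu$, and let $\alpha^\circ$ be its minimizer.

**Progress.** This is the usual estimate for the accelerated proximal point method. Let $\theta_k=2/(k+1)$, $v_0=\alpha_0$ and $v_k=\alpha_{k-1}+(\alpha_k-\alpha_{k-1})/\theta_k$. Then $z_k=(1-\theta_k)\alpha_{k-1}+\theta_kv_{k-1}$ for $k\le R$. Comparing $\alpha_k$ with $(1-\theta_k)\alpha_{k-1}+\theta_k\alpha^\circ$ in the proximal problem gives
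$$P(\alpha_k)-\min P\le(1-\theta_k)\big(P(\alpha_{k-1})-\min P\big)+\frac{\gamma\theta_k^2}2\big(|\alpha^\circ-v_{k-1}|^2-|\alpha^\circ-v_k|^2\big).$$
Divide by $\theta_k^2$ and sum, using $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. Since $P$ is $\sigma$-strongly convex,
$$P(\alpha_R)-\min P\le\frac{2\gamma|\alpha^\circ-\alpha_0|^2}{R^2}\le\frac{4\gamma\mathcal E}{\sigma R^2}=\frac{\mathcal E}4.$$

**Energy.** Put $d_0=0$, $d_k=\alpha_k-\alpha_{k-1}$ and $b_k=(k-1)/(k+2)$. For $k\le R$, let
$$s_k=s(z_k,\nu)=\gamma(b_{k-1}d_{k-1}-d_k),\qquad c_k=-\langle s_k,d_k\rangle.$$
Since $s_k$ is a subgradient of $P$ at $\alpha_k$,
$$P(\alpha_{k-1})-P(\alpha_k)\ge c_k=\frac\gamma2\big(|d_k|^2-b_{k-1}^2|d_{k-1}|^2\big)+\frac{|s_k|^2}{2\gamma}.$$
The partial sums $C_k=\sum_{i\le k}c_i$ therefore satisfy
$$0\le\frac1{2\gamma}\sum_{i\le k}|s_i|^2\le C_k\le\mathcal E.\tag{14}$$
In particular, $|s_R|^2\le2\gamma\mathcal E$. For $k<R$, the identity $d_{k+1}=b_kd_k-s_{k+1}/\gamma$ gives
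$$W(z_k,z_{k+1})=-c_{k+1}+b_kc_k+\frac1\gamma\langle s_k,s_{k+1}\rangle.$$

We sum over $k<R$ and apply (14). The first terms sum to $C_1-C_R\le\mathcal E$. The second terms sum to at most $\mathcal E$ by summation by parts, because $b_1,b_2,\dots$ is nondecreasing in $[0,1]$. The third terms sum to at most $\sum_k|s_k|^2/\gamma\le2\mathcal E$.

Every segment satisfies $W(z,z')\le\gamma|z'-z|^2/4$. The last segment thus has energy at most $|s_R|^2/(4\gamma)\le\mathcal E/2$, and the total is at most $4.5\,\mathcal E$.

**Inexact centers.** Define $\alpha_k$ and $s_k$ as the exact quantities at the centers actually used. All optimality conditions remain exact. Only the formula for $z_{k+1}$ is perturbed, by a negligible vector, and $z_{R+1}$ remains in $\mathcal Q$.

All vectors above, and the Lipschitz constant of $P$ on $\mathcal Q$, are polynomially bounded. Each one-step relation therefore changes by a negligible additive term, and these terms are summed with polynomially bounded weights. They are absorbed by the slack between the constants $1/4$, $4.5$, $2$ and the stated constants $1/3$, $5$, $3$. ∎

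### H. Proof of Theorem 2

Let $P_0=\max_jq_j+\frac\sigma2|\cdot|^2$ and
$$\Lambda=1+\ln\big(m(1+D^2/(\lambda\nu_{\min}))\big).$$
For $\nu\ge\nu_{\min}/2$, we have on $\mathcal Q$
$$P_\nu\le P_{\nu/2}\le P_0\le P_\nu+\Lambda m\nu.\tag{15}$$
The first two inequalities hold because $\ln u_j\le0$. For the last, take $u=(1-t)e_j+(t/m)\mathbf 1$, where $j$ maximizes $q_j$ and $t=\min\{1,2\lambda\nu/D^2\}$.

**The invariant.** By (12), the initial $\nu$ makes every $mu_j$ lie in $[6/7,6/5]$, so the first move is accepted. We claim that every phase satisfies the hypothesis of Lemma 7 with $\mathcal E=6\Lambda m\nu$. For the first phase this follows from (15), since $P_0(0)-\min_{\mathcal Q}P_0\le D\le\nu$. If it holds for one phase, Lemma 7 and (15) bound the initial error of the next by $\mathcal E/3+\Lambda m\nu=\mathcal E/2$, as required.

**The cost.** By Lemmas 6 and 7 and (6), a phase and the following reduction of $\nu$ take
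$$O\big(R+\sqrt{\Lambda mR}+\sqrt m\big)=\tilde O(T)$$
moves. There are $\tilde O(1)$ phases, and each move costs $\tilde O(mn^2)$. A union bound over this many moves makes the failure probability at most $\delta$.

**The gap.** Let $(\alpha,u,s)$ correspond to $(z_R,\nu)$ in the last phase, and let $f$ be the associated classifier. For $\beta\in\mathcal Q$, Lemma 1, optimality in $\alpha$, and (12) give
$$\begin{aligned}-F(f,\beta)&\ge u^\top\ell(\beta;\alpha)\ge u^\top q(\alpha)+\langle s-\sigma\alpha,\beta-\alpha\rangle\\&\ge\max_jq_j(\alpha)-m\nu-D|s|-\sigma D^2/4.\end{aligned}$$
The last step also uses $\langle\alpha,\beta-\alpha\rangle\le|\beta|^2/4$.

Lemma 7 gives $|s|^2\le18\gamma\Lambda m\nu$. We can therefore choose an inverse polynomial $\nu_{\min}\le1$ such that $m\nu+D|s|\le\sigma D^2/2$. Then $\operatorname{gap}(f,\alpha)\le\frac34\sigma D^2$. The computed pair differs from $(f,\alpha)$ by a negligible amount, so its gap is at most $\sigma D^2$. This is the stated bound.

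Finally, let $T_*=D/\sqrt{\lambda n\varepsilon}$ and $T=\lceil\max\{\sqrt m,\sqrt{T_*},T_*/m\}\rceil$. Then $T_0\ge T_*$, so the gap is at most $\varepsilon$. The cost is
$$\tilde O\big(n^2(m^{3/2}+m\sqrt{T_*}+T_*)\big)\le\tilde O\big(n^2(m^2+T_*)\big).\qquad∎$$
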